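# A Short Proof of the Wilks Phenomenon for Additive Models, with Corrected Bandwidth Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Jiang (2005) derived the null distribution of the generalized likelihood ratio statistic for one component of an additive model fitted by local polynomial backfitting. Their proof expands the backfitting matrices entry by entry. Under their regularity and existence conditions, we give a simpler proof that needs no such expansion. An exact identity describes the effect of adding a covariate, and one Cauchy–Schwarz bound controls all interactions between that covariate and the others. The theorem as printed needs two corrections. Its remainder lacks a term that matters for very small bandwidths. Its $\chi^2$ approximation, if understood as an approximation of distribution functions, also requires more undersmoothing. We prove the corrected theorem and show by examples that neither correction can be omitted.

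*KEY WORDS:* Additive models, backfitting, Frobenius norm, generalized likelihood ratio, Wilks phenomenon.

*AMS subject classifications.* Primary 62G10; secondary 62G08, 62G20.

# 1 INTRODUCTION

An additive model explains a response by a sum of univariate functions,

$$Y_i=\alpha+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $Em_d(X_{di})=0$ and the errors have mean zero and variance $\sigma^2$. The model goes back to Friedman and Stuetzle (1981) and is commonly fitted by backfitting (Buja, Hastie and Tibshirani 1989). For local polynomial smoothers, the resulting estimators were analysed by Opsomer and Ruppert (1997) and Opsomer (2000).

To decide whether a component can be dropped, Fan and Jiang (2005), henceforth FJ, applied the generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001). Their main result is Theorem 3.1 in the manuscript version, whose numbering we follow. It asserts the Wilks phenomenon: the null distribution is asymptotically a rescaled $\chi^2$ that does not depend on the nuisance components. The proof approximates the entries of products and inverses of smoother matrices, expands the bias of the fitted components, and evaluates the cross terms separately. Chatla (2022) obtained an analogous theorem for simplified smooth backfitting, also using matrix expansions. We know of no simpler proof for the estimator of FJ.

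Our proof evaluates no cross term. It writes the decrease in the residual sum of squares as the quadratic form of the one-covariate problem, plus bias terms and finitely many matrix products in which tested and nuisance factors both occur. Each passage from one kind of factor to the other has small Frobenius norm. A trace contains at least two such passages, so the Cauchy–Schwarz inequality bounds it.

**The theorem of FJ is false as printed**, and we prove it with the necessary changes. Under their conditions the remainder must include the term $\sum_d(nh_dh_D)^{-1}$, where the $h_d$ are the bandwidths. Their bound is recovered whenever $nh_dh_D^{1/2}\to\infty$ for all $d$. Their $\chi^2$ statement holds to first order under their bandwidth condition, but needs a stronger condition to approximate probabilities.

Several ingredients are borrowed. Eliminating a block of the normal equations is the device of Frisch and Waugh (1933), used for backfitting by Buja et al. (1989) and Opsomer (2000, Lemma 2.1). Hilbert–Schmidt conditions on the dependence between covariates appear in Breiman and Friedman (1985). Closest in spirit is Wahl (2014), who controls the effect of a nuisance component on least squares estimation by the Hilbert–Schmidt norm of a product of projections. Local polynomial smoothers are not projections, and Lemma 2 supplies a factorization that makes this idea applicable to them.

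Section 2 defines the estimators, Section 3 states the theorem, and Section 4 gives the counterexamples. Section 5 compares the proofs. The conditions are listed in Appendix I and the theorem is proved in Appendix II. Appendix III handles the choice of norm in the existence condition, and Appendix IV verifies the examples.

# 2 BACKFITTING ESTIMATORS

Let $K$ be the kernel, and let $h_d$ and $p_d$ be the bandwidth and polynomial degree for the $d$th covariate. Put $u_{dij}=(X_{dj}-X_{di})/h_d$, $z_d(u)=(1,u,\dots,u^{p_d})^T$ and $e_1=(1,0,\dots,0)^T$. The local polynomial smoother $S_d$ has entries

$$(S_d)_{ij}=\frac{\ell_{di}(u_{dij})}{nh_d},\qquad \ell_{di}(u)=e_1^T\hat M_{di}^{-1}z_d(u)K(u),\qquad \hat M_{di}=\frac1{nh_d}\sum_j(Kz_dz_d^T)(u_{dij}). \tag{2.1}$$

It reproduces polynomials of degree at most $p_d$. Let $J=\mathbf 1\mathbf 1^T/n$ and $S_d^*=(I-J)S_d$, so that $JS_d^*=S_d^*J=0$. Write $\mathbf m_d=(m_d(X_{di}))_{i\le n}$.

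Backfitting on the first $d$ covariates solves

$$\hat{\mathbf m}_k=S_k^*\Big(Y-\sum_{l\le d,\ l\ne k}\hat{\mathbf m}_l\Big),\qquad k=1,\dots,d. \tag{2.2}$$

Define the hat matrix $N_d$ by $N_dY=JY+\sum_{k\le d}\hat{\mathbf m}_k$, and the residual matrix by $R_d=I-N_d$. Thus $N_0=J$.

To ensure that these fits exist we assume that, almost surely,

$$\limsup_n|||S_d^*N_{d-1}|||<1,\qquad d=2,\dots,D, \tag{2.3}$$

for some submultiplicative matrix norm $|||\cdot|||$. For $d=D$ this is condition (2.5) of FJ. For $d<D$ it is the same condition on the smaller fits, to which FJ apply it recursively in their Lemmas 3 and 5.

# 3 GENERALIZED LIKELIHOOD RATIO TESTS

## 3.1 The GLR Test

The null hypothesis is $H_0:m_D=0$, with the other components unspecified. Let $\mathrm{RSS}_0=\|R_{D-1}Y\|^2$ and $\mathrm{RSS}_1=\|R_DY\|^2$. The GLR statistic is

$$\lambda_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}. \tag{3.1}$$

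## 3.2 Asymptotic Null Distribution

Let $K^*=e_1^T(\int Kz_Dz_D^T)^{-1}z_DK$ be the equivalent kernel, and put

$$G(u)=K^*(u)+K^*(-u)-\int K^*(v)K^*(v+u)\,dv.$$

Since $\int G=1$, this function is not identically zero. With $|\Omega_D|$ the length of the support of $X_D$, define

$$\mu_n=\frac{|\Omega_D|}{2h_D}G(0),\qquad \sigma_n^2=\frac{|\Omega_D|}{2h_D}\int G^2,\qquad r_K=\frac{2\mu_n}{\sigma_n^2}.$$

For symmetric $K$ we have $G=2K^*-K^**K^*$, and these are the constants of FJ. The remainder involves

$$\beta_n=\sum_{d<D}nh_d^{2(p_d+1)},\qquad \gamma_n=\sum_{d\le D}\frac1{nh_dh_D}.$$

Let $\mathcal X$ denote the design and $\Phi$ the standard normal distribution function.

**Theorem 3.1** *Assume Condition (A) of Appendix I and (2.3). Under $H_0$ there are random variables $d_{1n}=O_p(1+\beta_n+\gamma_n)$ such that, for every $t$,*

$$P\{\sigma_n^{-1}(\lambda_n-\mu_n-d_{1n})<t\mid\mathcal X\}\xrightarrow{P}\Phi(t). \tag{3.2}$$

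*Moreover:*

*(a) If $nh_dh_D^{1/2}\to\infty$ for all $d\le D$, one can take $d_{1n}=O_p(1+\beta_n)$.*

*(b) If $r_K\ne0$ and $\beta_nh_D\to0$, then $d_{1n}/\mu_n\to0$ and $\lambda_n/\mu_n\to1$ in probability. Thus $r_K\lambda_n$ and $\chi^2_{r_K\mu_n}$ agree to first order.*

*(c) If $r_K\neq0$ and $(\beta_n+\gamma_n)h_D^{1/2}\to0$, then*

$$\sup_t\big|P(r_K\lambda_n\le t\mid\mathcal X)-P(\chi^2_{r_K\mu_n}\le t)\big|\xrightarrow{P}0. \tag{3.3}$$

The requirement $r_K\ne0$ says only that the degrees of freedom $r_K\mu_n$ are positive.

**Remark 3.1** FJ state (3.2) with

$$d_{1n}=O_p\Big(1+\sum_{d\le D}nh_d^{2(p_d+1)}+\sum_{d\le D}\sqrt n\,h_d^{p_d+1}\Big). \tag{3.4}$$

Part (a) implies this bound. It applies whenever all bandwidths are of larger order than $n^{-2/3}$, which includes the rates optimal for estimation and for testing. Example 1 shows that (3.4) does not follow from Condition (A) and (2.3) alone.

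**Remark 3.2** FJ also state that $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$ if $nh_d^{2(p_d+1)}h_D\to0$ for all $d$. Their argument is that $d_{1n}$ is then of smaller order than $\mu_n$, which is part (b). For (3.3), the remainder must instead be compared with $\sigma_n$; see Example 2. For local linear fits with a common bandwidth, part (c) requires $nh^{3/2}\to\infty$ and $nh^{9/2}\to0$. These are the conditions used by Fan, Zhang and Zhang (2001) for varying-coefficient models.

# 4 EXAMPLES

Both examples have $D=2$, standard normal errors and $K(u)=(1-|u|)_+$. Both satisfy Condition (A), condition (2.3), and $nh_d^{2(p_d+1)}h_2\to0$ for $d=1,2$. The calculations are in Appendix IV.

**Example 1.** Let $X_1,X_2$ be independent and uniform on $[0,1]$. Take $m_1=0$, $p_1=1$, $p_2=0$, $h_1=n^{-1/4}$ and $h_2=n^{-7/10}$. Statement (3.2) with the bound (3.4) would give $\lambda_n-\mu_n=O_p(n^{0.35})$. In fact $n^{-0.4}(\lambda_n-\mu_n)$ does not tend to zero in probability. Here $\gamma_n\sim n^{0.4}$, so the added term has the correct order.

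**Example 2.** Let $(X_1,X_2)$ have density $(1+\frac34x_1x_2)/4$ on $[-1,1]^2$. Take $m_1(x)=x^3$, $p_1=p_2=1$ and $h_1=h_2=h=n^{-0.21}$. Then

$$\lambda_n-\mu_n=-\frac{nh^4}{360}\{1+o_p(1)\}.$$

Hence $\sigma_n^{-1}(\lambda_n-\mu_n)\to-\infty$ in probability, and (3.3) fails although $\gamma_n\to0$.

# 5 DISCUSSION

## 5.1 Comparison of the Proofs

The multivariate part of the proof of FJ consists of their Lemmas 2–6 and the cross-term calculations (A.15)–(A.20). It also draws on matrix approximations from Opsomer and Ruppert (1997) and Opsomer (2000). Lemmas 2–4 below replace this material, together with Lemma 6 when the norm in (2.3) is not the spectral norm.

No limit is computed for any expression involving two covariates, and the bias needs only a norm bound. The remaining calculation, Lemma 5, concerns a single smoother. It and Lemma 3 also give explicit error rates in place of the $o_p(h_D^{-1})$ in (A.27) of FJ, which is too large to discard on the scale $\sigma_n\asymp h_D^{-1/2}$.

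## 5.2 Extension

Lemmas 2 and 3 use only that the weight functions in (2.1) are uniformly Lipschitz and supported in $[-1,1]$. They therefore apply to other smoothers of this form. We have not re-examined the results of FJ on power, bias correction or the bootstrap.

# APPENDIX I: Condition (A)

We make explicit three conventions implicit in FJ. The covariate vectors are i.i.d. and independent of the i.i.d. errors, with $\sigma^2>0$. Each support $\Omega_d$ is an interval. Finally, local fitting is nondegenerate up to the boundary: with $K$ scaled to vanish outside $[-1,1]$, the matrix $\int_{-a}^bKz_dz_d^T$ is nonsingular whenever $a,b\in[0,1]$ and $\max(a,b)=1$. This holds for every symmetric probability density $K$.

1. $K$ is Lipschitz and has bounded support.
2. The density $f_d$ of $X_d$ is Lipschitz and bounded away from zero on its bounded support $\Omega_d$.
3. The joint density $f_{dk}$ of $(X_d,X_k)$ is bounded, for $d\ne k$.
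4. $h_d\to0$ and $nh_d/\log n\to\infty$ for each $d$.
5. Each $m_d$ has a bounded derivative of order $p_d+1$.
6. $E\varepsilon_i^4<\infty$.

Items 3 and 5 are slightly weaker than in FJ, who require $f_{dk}$ to be Lipschitz and the derivative to be continuous.

# APPENDIX II: PROOFS

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for constants. For a matrix $P$ depending only on the design, expanding the square gives $\operatorname{Var}(\varepsilon^TP\varepsilon\mid\mathcal X)\le C\|P\|_F^2$. Hence

$$\varepsilon^TP\varepsilon=\sigma^2\operatorname{tr}P+O_p(\|P\|_F). \tag{A.1}$$

Like FJ, we use the central limit theorem for quadratic forms (de Jong 1987; see also Giraitis, Taniguchi and Taqqu 2017). It states that if $P_n$ is nonrandom and symmetric, has zero diagonal, and satisfies $\|P_n\|/\|P_n\|_F\to0$, then, for errors as above,

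$$\frac{\varepsilon^TP_n\varepsilon}{\sqrt2\,\sigma^2\|P_n\|_F}\xrightarrow{\mathcal L}\mathcal N(0,1). \tag{A.2}$$

Let $L_d$ be the matrix with entries $e^{-|u_{dij}|}/(nh_d)$. We omit $d$ when only one covariate is involved, and put $I_i=(\Omega-X_i)/h$.

**Lemma 1** *Almost surely, the following hold for large $n$.*

*(i) Every interval of length $h$ contains at most $Cnh$ design points, and $\|L\|\le C$.*

*(ii) Uniformly in $i$, and in functions $g$ supported in $[-2,2]$ with a common Lipschitz constant,*

$$\frac1{nh}\sum_jg(u_{ij})=f(X_i)\int_{I_i}g+o(1). \tag{A.3}$$

*(iii) The $\ell_i$ have Lipschitz constants at most $C$, and $\|(I-S)\mathbf m\|^2\le Cnh^{2(p+1)}$.*

**Proof.** Fix $\eta\in(0,1)$ and cut $\Omega$ into cells of length between $\eta h/2$ and $\eta h$. Since $nh/\log n\to\infty$, Bernstein's inequality shows that, outside an event of probability $O(n^{-2})$, every cell count is within a factor $1\pm\eta$ of its mean. By Borel–Cantelli this holds almost surely for large $n$.

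The count bound follows, and a geometric series bounds the row sums of the symmetric matrix $L$. Comparing the sum and integral in (A.3) cell by cell gives an error $O(\eta+h)$. Since $\eta$ is arbitrary, (ii) follows.

In particular, $\hat M_i=f(X_i)\int_{I_i}Kzz^T+o(1)$ has a uniformly bounded inverse. This bounds the Lipschitz constants, and with (i) it bounds $\sum_j|S_{ij}|$. Polynomial reproduction and Taylor's theorem then give $|((I-S)\mathbf m)_i|\le Ch^{p+1}$. ∎

We allow a matrix to have rows in a Hilbert space; equivalently, it has countably many columns. The usual norm and trace rules apply.

**Lemma 2** *One can write $S_d=U_dZU_d^T$ with $\|Z\|=1$, where $\|U_d\|\le C$ and $\|U_d\|_F^2\le C/h_d$ almost surely for large $n$, and*

$$\|U_d^TU_k\|_F^2=O_p\Big(1+\frac1{nh_dh_k}\Big),\qquad d\ne k. \tag{A.4}$$

**Proof.** Put $t_i=X_i/h$ and define two functions in $L^2(\mathbb R)$:

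$$v_i(t)=\frac{(\ell_i+\ell_i')(t-t_i)}{\sqrt{nh}},\qquad w_i(t)=\frac{e^{t-t_i}1\{t\le t_i\}}{\sqrt{nh}}.$$

Integrating the derivative of $e^{t-t_j}\ell_i(t-t_i)$ over $t\le t_j$ gives $\langle v_i,w_j\rangle=S_{ij}$. Let $U$ have rows $(v_i,w_i)\in L^2\oplus L^2$, and let $Z(v,w)=(w,0)$. Then $S=UZU^T$.

Now $\langle w_i,w_j\rangle=L_{ij}/2$, while $|\langle v_i,v_j\rangle|\le C1\{|u_{ij}|\le2\}/(nh)$. Hence $|(UU^T)_{ij}|\le CL_{ij}$. It follows that

$$\|U_d\|^2\le C\|L_d\|,\qquad \|U_d\|_F^2\le C/h_d,\qquad \|U_d^TU_k\|_F^2\le C\sum_{i,j}(L_d)_{ij}(L_k)_{ij}.$$

The diagonal terms of the last sum total $1/(nh_dh_k)$. Each other term has expectation at most $4n^{-2}\sup f_{dk}$. ∎

Put $V_d=[n^{-1/2}\mathbf 1,U_1,\dots,U_d]$. For $V=U_d$ or $V_d$, say that a matrix is *carried by* $V$ if it equals $VZV^T$ for some design-dependent $Z$ with $\|Z\|=O_p(1)$. Such matrices have spectral norm $O_p(1)$ and are closed under sums and transposes. If $P$ and $P'$ are carried by $V$, so is $PHP'$ whenever $\|H\|=O_p(1)$. The matrices $J$ and $S_d$, and all matrices carried by $V_{d-1}$, are carried by $V_d$.

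The next lemma is the main step. Let $\kappa_n=1+\sum_{d<D}(nh_dh_D)^{-1}$.

**Lemma 3** *Let $P$ be a product of a fixed number of matrices, each carried by $V_{D-1}$ or by $U_D$, with both kinds present. Then $\varepsilon^TP\varepsilon=O_p(\kappa_n)$.*

**Proof.** By Lemma 2, the matrix $\Gamma=V_{D-1}^TU_D$ satisfies $\|\Gamma\|_F^2=O_p(\kappa_n)$. Write out the factors of $P$. Wherever two neighbours are of different kinds, $\Gamma$ or $\Gamma^T$ appears, and every other factor has spectral norm $O_p(1)$.

This happens at least once, so $\|P\|_F=O_p(\kappa_n^{1/2})$. In cyclic order it happens at least twice. Thus $\operatorname{tr}P=\operatorname{tr}(\Gamma_1H_1\Gamma_2H_2)$ with $\Gamma_i\in\{\Gamma,\Gamma^T\}$ and $\|H_i\|=O_p(1)$. By Cauchy–Schwarz,

$$|\operatorname{tr}P|\le\|H_1\|\,\|H_2\|\,\|\Gamma\|_F^2=O_p(\kappa_n).$$

Apply (A.1). ∎

**Lemma 4** *Let $1\le d\le D$, and write $N,R,S^*$ for $N_{d-1},R_{d-1},S_d^*$. Then $B=(I-S^*N)^{-1}$ has spectral norm $O_p(1)$, and $N_d$ is carried by $V_d$. With $T=BS^*$,*

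$$R_d=(I-RT)R=RB(I-J)(I-S_d), \tag{A.5}$$

$$T=S^*+S^*\tilde NS^*,\qquad\text{where }\tilde N=N+NTN\text{ is carried by }V_{d-1}. \tag{A.6}$$

**Proof.** We use induction, starting from $N_0=J$. Suppose that $N$ is carried by $V_{d-1}$. For $d=1$ we have $B=I$. For $d\ge2$, the Neumann series bounds $B$ if the norm in (2.3) is spectral, and Lemma 6 does so for any other norm.

Given $\hat{\mathbf m}_d$, the first $d-1$ equations in (2.2) are those of the smaller model with response $Y-\hat{\mathbf m}_d$. The last equation therefore reads

$$\hat{\mathbf m}_d=S^*\{Y-N(Y-\hat{\mathbf m}_d)\}.$$

Its unique solution is $\hat{\mathbf m}_d=TRY$. Since $J\hat{\mathbf m}_d=0$, the residual is $R(Y-\hat{\mathbf m}_d)$. This proves the first equality in (A.5), and inductively $R_dJ=0$. Also,

$$I-TR=B(I-S^*N-S^*R)=B(I-S^*).$$

Thus $R_d=RB(I-S^*)$, and multiplying on the right by $I-J$ gives the second equality.

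Substituting $T=S^*+TNS^*$ into the right side of $T=S^*+S^*NT$ gives (A.6). Hence $T$ is carried by $V_d$, and so is $N_d=N+(I-N)T(I-N)$. ∎

From now on, $S,h,f,X_i$ and $\Omega$ refer to the $D$th covariate. Put $Q=S+S^T-S^TS$.

**Lemma 5** *Almost surely $\|Q\|=O(1)$, $\max_{i,j}|Q_{ij}|=O(1/(nh))$ and $\|Q\|_F^2/(2\sigma_n^2)\to1$. Moreover,*

$$\operatorname{tr}Q=2\mu_n+O_p\{1+1/(nh^2)\}.$$

**Proof.** The first two bounds follow from Lemmas 1 and 2. Note that $Q_{ij}=0$ unless $|u_{ij}|\le2$.

Suppose $X_i$ is at least $3h$ from the ends of $\Omega$. By (A.3), $\ell_j=K^*/f(X_i)+o(1)$ uniformly over $|u_{ij}|\le2$. Applying (A.3) first to $\sum_lS_{li}S_{lj}$, and then to the sum over $j$, gives uniformly

$$nhQ_{ij}=\frac{G(u_{ij})}{f(X_i)}+o(1),\qquad nh\sum_jQ_{ij}^2=\frac{\int G^2}{f(X_i)}+o(1).$$

The other $O(nh)$ rows contribute $O(1)$ to $\|Q\|_F^2$. Since $n^{-1}\sum_i1/f(X_i)\to|\Omega|$, the claim about $\|Q\|_F$ follows.

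For the trace, define

$$\phi=(Kzz^T,K^2zz^T),\qquad \psi(M,M')=2K(0)e_1^TM^{-1}e_1-e_1^TM^{-1}M'M^{-1}e_1.$$

Put $\theta(x)=h^{-1}E\phi((X-x)/h)$ and $\xi(x,y)=h^{-1}\phi((y-x)/h)-\theta(x)$. By (2.1),

$$h\operatorname{tr}Q=h\sum_i\Big(2S_{ii}-\sum_jS_{ij}^2\Big)=\frac1n\sum_i\psi\{\theta(X_i)+\delta_i\},\qquad \delta_i=\frac1n\sum_j\xi(X_i,X_j). \tag{A.7}$$

We have $E\xi(x,X)=0$, $|\xi|\le C/h$, $E|\xi(x,X)|^2\le C/h$ and $E|\xi(X,y)|\le C$. By (A.3), $\max_i|\delta_i|\to0$. We may therefore Taylor expand (A.7) within a compact set on which $\psi$ is smooth.

*Constant term.* The function $\psi$ is homogeneous of degree $-1$, and $\psi(\int\phi)=G(0)$. Hence $\psi(\theta(x))$ is bounded, and equals $G(0)/f(x)+O(h)$ at distance at least $h$ from the ends. Its sample mean is $|\Omega|G(0)+O_p(h+n^{-1/2})$.

*Linear term.* This is $n^{-2}\sum_{i,j}g(X_i,X_j)$, where $g(x,y)=\nabla\psi(\theta(x))\cdot\xi(x,y)$. The diagonal contributes $O(1/(nh))$. The rest has mean zero. Since $Eg(x,X)=0$, $|Eg(X,y)|\le C$ and $Eg(X_1,X_2)^2\le C/h$, the variance formula for U-statistics bounds its variance by $C(n^{-1}+n^{-2}h^{-1})=O(1/n)$.

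*Remainder.* This is at most $Cn^{-1}\sum_i|\delta_i|^2=O_p(1/(nh))$.

Divide by $h$ and use $n^{-1/2}\le h+1/(nh)$. ∎

**Proof of Theorem 3.1.** Use the notation of Lemma 4 with $d=D$, and put $\Delta=\mathrm{RSS}_0-\mathrm{RSS}_1$.

**(i) Reduction to one covariate.** Under $H_0$ we have $RY=R\varepsilon+b$, where $b=\sum_{d<D}R\mathbf m_d$. For each $d<D$, repeated use of (A.5) writes $R$ as a matrix of norm $O_p(1)$ times $I-S_d$. Lemma 1(iii) therefore gives $\|b\|^2=O_p(\beta_n)$.

Again by (A.5),

$$\Delta=(R\varepsilon+b)^TA(R\varepsilon+b),\qquad A=RT+(RT)^T-(RT)^TRT.$$

Since $\|A\|=O_p(1)$, we have $b^TAb=O_p(\beta_n)$. A conditional variance bound gives $b^TAR\varepsilon=O_p(\beta_n^{1/2})$.

In $R^TAR$, substitute $R=I-N$, $T=S^*+S^*\tilde NS^*$ and $S^*=S-JS$, and multiply out. Every resulting product contains $S$ or $S^T$. The products free of $N,\tilde N,J$ and their transposes sum to $Q$. Lemma 3 applies to all the others, so

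$$\Delta=\varepsilon^TQ\varepsilon+b^TAb+O_p(\kappa_n+\beta_n^{1/2}). \tag{A.8}$$

**(ii) Asymptotic normality.** Let $Q^\circ$ be $Q$ with its diagonal set to zero, and put $W_n=\varepsilon^TQ^\circ\varepsilon/(2\sigma^2)$. By Lemma 5,

$$\|Q-Q^\circ\|_F^2=O(1/(nh^2))=o(\sigma_n^2),\qquad \|Q^\circ\|=O(1).$$

Thus (A.2) gives $W_n/\sigma_n\to\mathcal N(0,1)$ in law for almost every design. Applying (A.1) to $Q-Q^\circ$, and using Lemma 5 in (A.8), we obtain

$$\frac{\Delta}{2\sigma^2}=\mu_n+W_n+O_p(1+\beta_n+\gamma_n). \tag{A.9}$$

**(iii) The denominator and the logarithm.** The matrix $R^TR-I$ is carried by $V_{D-1}$. Its quadratic form in $\varepsilon$ is therefore $O_p(\|V_{D-1}^T\varepsilon\|^2)=O_p(\|V_{D-1}\|_F^2)$. Treating $b$ as in (i), we get

$$\mathrm{RSS}_0=n\sigma^2+O_p\Big(n^{1/2}+\sum_{d<D}h_d^{-1}+\beta_n\Big). \tag{A.10}$$

Let $\tau_n=h(1+\gamma_n)+\beta_n/n$. Then $\tau_n\to0$, and $\tau_n$ dominates $n^{-1/2}$ and every $1/(nh_d)$. Hence $\mathrm{RSS}_0=n\sigma^2\{1+O_p(\tau_n)\}$. By (A.9), $\Delta=O_p(h^{-1}+\beta_n)=O_p(n\tau_n)$. Therefore

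$$\lambda_n=-\frac n2\log\Big(1-\frac\Delta{\mathrm{RSS}_0}\Big)=\frac{\Delta}{2\sigma^2}\{1+O_p(\tau_n)\}. \tag{A.11}$$

**(iv) Conclusion.** We have $\tau_n(h^{-1}+\beta_n)=1+\gamma_n+o(\beta_n)$. Equations (A.9) and (A.11) thus give

$$d_{1n}:=\lambda_n-\mu_n-W_n=O_p(1+\beta_n+\gamma_n),$$

and (3.2) follows from (ii).

For the remaining claims, note that an $o_p(1)$ term is also conditionally negligible, in probability, by Markov's inequality. In (a) we have $\gamma_n=o(\sigma_n)$. Multiplying $d_{1n}$ by $(1+\beta_n)/(1+\beta_n+\gamma_n)$ then changes it by $o_p(\sigma_n)$ and makes it $O_p(1+\beta_n)$.

In (b), both $d_{1n}$ and $W_n$ are $o_p(1/h)$, whereas $|\mu_n|\asymp1/h$.

In (c), $d_{1n}=o_p(\sigma_n)$. Put $\nu_n=r_K\mu_n\to\infty$. Since $r_K^2\sigma_n^2=2\nu_n$, the variable $(r_K\lambda_n-\nu_n)/\sqrt{2\nu_n}$ is conditionally asymptotically standard normal. So is $(\chi^2_{\nu_n}-\nu_n)/\sqrt{2\nu_n}$. Continuity of $\Phi$ makes both convergences uniform, which gives (3.3). ∎

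# APPENDIX III: OTHER MATRIX NORMS

FJ leave the norm in (2.3) unspecified. The following resolvent bound of Carleman type (compare Nikolski 1996) shows that the choice is immaterial. Its first step follows the symmetrization argument of Rudelson (1999).

We use Theorem 4.1.1 of Tropp (2015): for fixed $n\times n$ matrices $\zeta_i$ and independent random signs $s_i$,

$$E\Big\|\sum s_i\zeta_i\Big\|\le\sqrt{2v\log(2n)},\qquad v=\max\Big(\Big\|\sum\zeta_i\zeta_i^T\Big\|,\Big\|\sum\zeta_i^T\zeta_i\Big\|\Big). \tag{A.12}$$

**Lemma 6** *Let $P=S_d^*N$, with $N$ carried by $V_{d-1}$. If $\limsup_n|||P|||<1$ almost surely for a submultiplicative norm, then $\|(I-P)^{-1}\|=O_p(1)$.*

**Proof.** We first show that $P$ is the sum of a matrix of Frobenius norm $O_p(1)$ and one of spectral norm $o_p(1)$. It suffices to prove this for $U_d^TU_k$ with $k<d$.

In Lemma 2, replace $\hat M_i$ by $f(X_i)\int_{I_i}Kzz^T$. The change in $U$ has Gram matrix entrywise $o(1)L$, so its spectral norm is $o(1)$. After this replacement, $U_d^TU_k=\sum_i\zeta_i$, where the $\zeta_i$ are the i.i.d. outer products of the $i$th rows. As in Lemma 2,

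$$\|nE\zeta_1\|_F^2=n^2E\operatorname{tr}(\zeta_1^T\zeta_2)\le Cn^2E\{(L_d)_{12}(L_k)_{12}\}\le C.$$

Given the design, the $\zeta_i$ act between spaces of dimension at most $n$, and

$$v\le \frac{C(\|L_d\|+\|L_k\|)}{n\min(h_d,h_k)}.$$

Also $E\|L_d\|\le C$, because $\|L_d\|\le1/h_d$ always and $\|L_d\|\le C$ outside an event of probability $O(n^{-2})$. Symmetrization and (A.12) now give

$$E\Big\|\sum(\zeta_i-E\zeta_i)\Big\|\le C\Big\{\frac{\log n}{n\min(h_d,h_k)}\Big\}^{1/2}\to0.$$

This proves the decomposition.

Truncate the singular value decomposition of its first summand at level $1/4$. For any $\delta>0$ we obtain constants $r,c$ such that, with probability at least $1-\delta$ for large $n$,

$$P=P_0+P_1,\qquad \operatorname{rank}P_0\le r,\qquad\|P_0\|\le c,\qquad\|P_1\|\le\tfrac12.$$

A submultiplicative norm dominates the spectral radius. We may thus also require that the spectral radius of $P$ be at most a constant $\rho\in(0,1)$.

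For complex $|\omega|<s=\min(3/2,1/\rho)$, the matrix

$$\Psi(\omega)=(I-\omega P_1)^{-1}(I-\omega P)=I-\omega(I-\omega P_1)^{-1}P_0$$

is invertible and has norm at most $M=1+6c$. It is the identity on $\ker P_0$, so at most $r$ of its singular values exceed one. Consequently $|\det\Psi|\le M^r$ and $\|\Psi^{-1}\|\le M^r/|\det\Psi|$.

The function $q(\omega)=\log(M^r/|\det\Psi(\omega)|)$ is therefore nonnegative and harmonic, with $q(0)=r\log M$. Harnack's inequality gives $q(1)\le q(0)(s+1)/(s-1)$. Finally, $\|(I-P)^{-1}\|\le2e^{q(1)}$. ∎

# APPENDIX IV: CALCULATIONS FOR THE EXAMPLES

Nothing in this appendix is used in the proof of Theorem 3.1.

**Condition (2.3).** In both examples $nh_1h_2/\log n\to\infty$. The counting argument of Lemma 1 thus applies to rectangles with sides of order $\eta h_1$ and $\eta h_2$. It gives, almost surely and uniformly,

$$n(S_2S_1)_{ij}=c_j\pi_{ij}+o(1),\qquad \pi_{ij}=\frac{f_{12}(X_{1j},X_{2i})}{f_1(X_{1j})f_2(X_{2i})},\qquad c_j=\sum_l(S_1)_{lj}.$$

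The $c_j$ are bounded, and equal $1+o(1)$ apart from $O(nh_1)$ boundary indices. Also $n^{-1}\sum_i\pi_{ij}\to1$ uniformly in $j$. Hence the maximum absolute row sum of $S_2^*N_1=(I-J)S_2S_1$ is at most $\max|\pi_{ij}-1|+o(1)$. This is $o(1)$ in Example 1 and at most $3/4+o(1)$ in Example 2. The criterion is that of Opsomer and Ruppert (1997).

**Example 1.** Here $b=0$, $\kappa_n=O(1)$, $G(0)=4/3$ and $h^{-1/2}=o(1/(nh^2))$. By (A.1), (A.8) and (A.10),

$$n\Delta/\mathrm{RSS}_0=\operatorname{tr}Q+O_p(h^{-1/2}).$$

Expanding the logarithm to second order gives

$$2\lambda_n=\operatorname{tr}Q+\frac{8/9+o_p(1)}{nh^2}.$$

In (A.7) we have $\psi(x,y)=2/x-y/x^2$, $\phi(0)=(1,1)$, and $\theta=(1,2/3)$ away from the boundary. At this point $\nabla\psi=(-2/3,-1)$, and the quadratic Taylor term is $2\delta_{i1}\delta_{i2}$. The diagonal of the linear term therefore contributes $\{-5/3+o_p(1)\}/(nh)$. The errors $O_p(h+n^{-1/2})$ and the cubic remainder are $o_p(1/(nh))$. Thus

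$$2nh^2(\lambda_n-\mu_n)=\Xi_n-\frac79+o_p(1),\qquad \Xi_n=2h\sum_i\delta_{i1}\delta_{i2}.$$

Now $E\Xi_n\to2\int K^3=1$. Since $E|\delta_i|^4=O((nh)^{-2})$, the sequence $\Xi_n$ is bounded in $L^2$. It therefore cannot converge to $7/9$ in probability. As $nh^2=n^{-0.4}$, the claim follows.

**Example 2.** Let $x_d=(X_{di})_{i\le n}$, and let $\simeq$ denote equality up to a vector of norm $o_p(\sqrt n)$. Since $\int u^2K=1/6$, Taylor expansion and (A.3) give

$$h^{-2}b=h^{-2}(I-J)(I-S_1)\mathbf m_1\simeq-x_1/2.$$

The $O(nh)$ boundary entries are bounded and do not affect this relation. Hence $\|b\|^2=nh^4\{1/12+o_p(1)\}$.

We have $E(X_1\mid X_2)=X_2/4$ and $E(X_2\mid X_1)=X_1/4$. Linear reproduction and $\|S_d\|_F^2=O(1/h)$ give $S_2^*x_1\simeq x_2/4$ and $S_1^*x_2\simeq x_1/4$. Since $\|B\|=O_p(1)$,

$$Tx_1\simeq\tfrac4{15}x_2,\qquad (I-RT)x_1\simeq\tfrac{16}{15}(x_1-x_2/4).$$

Also $\|x_1-x_2/4\|^2/\|x_1\|^2\to15/16$. Therefore

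$$b^TAb=\|b\|^2-\|(I-RT)b\|^2=-\frac{nh^4}{180}\{1+o_p(1)\}.$$

Because $h^{-1/2}=o(nh^4)$ and $\gamma_n\to0$, the claim follows from (A.8), Lemma 5 and (A.11).

# REFERENCES

- Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, **80**, 580–619.
- Buja, A., Hastie, T. J., and Tibshirani, R. J. (1989), "Linear Smoothers and Additive Models," *The Annals of Statistics*, **17**, 453–555.
- Chatla, S. B. (2022), "Nonparametric Inference for Additive Models Estimated via Simplified Smooth Backfitting," arXiv:2209.07079.
- de Jong, P. (1987), "A Central Limit Theorem for Generalized Quadratic Forms," *Probability Theory and Related Fields*, **75**, 261–277.
- Fan, J., and Jiang, J. (2005), "Nonparametric Inferences for Additive Models," *Journal of the American Statistical Association*, **100**, 890–907.
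- Fan, J., Zhang, C. M., and Zhang, J. (2001), "Generalized Likelihood Ratio Statistics and Wilks Phenomenon," *The Annals of Statistics*, **29**, 153–193.
- Friedman, J. H., and Stuetzle, W. (1981), "Projection Pursuit Regression," *Journal of the American Statistical Association*, **76**, 817–823.
- Frisch, R., and Waugh, F. V. (1933), "Partial Time Regressions as Compared with Individual Trends," *Econometrica*, **1**, 387–401.
- Giraitis, L., Taniguchi, M., and Taqqu, M. S. (2017), "Asymptotic Normality of Quadratic Forms of Martingale Differences," *Statistical Inference for Stochastic Processes*, **20**, 315–327.
- Nikolski, N. (1996), "An Elementary Approach to Carleman-Type Resolvent Estimates," *Arkiv för Matematik*, **34**, 179–198.
- Opsomer, J.-D. (2000), "Asymptotic Properties of Backfitting Estimators," *Journal of Multivariate Analysis*, **73**, 166–179.
- Opsomer, J.-D., and Ruppert, D. (1997), "Fitting a Bivariate Additive Model by Local Polynomial Regression," *The Annals of Statistics*, **25**, 186–211.
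- Rudelson, M. (1999), "Random Vectors in the Isotropic Position," *Journal of Functional Analysis*, **164**, 60–72.
- Tropp, J. A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, **8**, 1–230.
- Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.
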